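# Which Graph Neural Networks Can Go Hogwild?

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicitly-defined graph neural networks (GNNs) can run without synchronization, but the guarantee for energy GNNs requires a step size tuned to a bound $B$ on message staleness. We ask whether a different message-passing iteration, with any amount of extra state, could make the same predictions without knowing $B$. For differentiable iterations on $d$-regular graphs, we show that a rational graph filter can be computed stably under all bounded delays exactly when its poles avoid a certain region. The region is the open unit disc if nodes broadcast, and an explicit ellipse if messages are neighbor-specific. With a pole inside, every iteration that tolerates staleness $B$ has a time constant of order at least $B/\log B$, even when nothing is delayed. For quadratic energy GNNs this gives a sharp threshold, $1+d^2/(d-2)^2$, on the condition number.

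## 1 Introduction

The agents of a robot swarm or sensor network act on messages that arrive late, and their designer seldom knows how late. Solodova et al. (2025) proposed equipping such agents with *implicitly-defined* GNNs, whose embeddings are the equilibrium of a local iteration. Stale messages do not move an equilibrium, so the only concern is whether the iteration reaches it. Their best-performing architecture, the *energy GNN*, minimizes a learned convex function by exchanging embeddings and gradients. Its convergence guarantee needs a step size that is small in terms of the staleness bound $B$.

This leaves the designer with an awkward choice. Underestimating $B$ risks instability, while overestimating it slows every run, including those in which the network behaves perfectly. Other implicitly-defined GNNs, those that contract in a maximum norm, need no such tuning.

An energy GNN is defined by its minimizer, however, and gradient descent is only one way to find it. Nodes could use momentum, dual variables or belief propagation, or the trained model could be distilled into a much wider fixed-point GNN. *Does the dependence on $B$ belong to the solver, or to the function being computed?*

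In this work we show that, among differentiable iterations that settle to an equilibrium, it belongs to the function. On regular graphs, the response of an energy GNN to a small perturbation of constant features is a rational function of the averaging operator. Only the values of this function on $[-1,1]$ affect the response. Yet its *complex poles* decide whether any iteration can compute it under unknown delays. We find the exact forbidden region, and we quantify the cost of a pole inside it in both speed and width.

For example, on 3-regular graphs every quadratic energy GNN with condition number at most $10$ can be evaluated by a single iteration that converges under all bounded delays. For each larger condition number, there is an energy GNN with scalar embeddings for which no iteration in our class, of any width, is stable under all bounded delays.

## 2 Preliminaries

### 2.1 Partially Asynchronous Schedules

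We use the model of Bertsekas and Tsitsiklis (1989), as do Solodova et al. Node $i$ updates at the times in a set $T^i\subseteq\{0,1,\dots\}$. At time $t\in T^i$ it uses its own current state and the state that each neighbor $j$ held at time $\tau^i_j(t)\ge0$.

**Assumption 2.1 ($B$-schedule).** Every $B$ consecutive times include an element of each $T^i$, and $t-B<\tau^i_j(t)\le t$.

### 2.2 Inference Rules

Fix $d\ge2$. Except in Section 5.2, graphs are finite, simple, undirected and $d$-regular. Let $P$ be the adjacency matrix divided by $d$. Node $i$ has a scalar feature $x_i$ and makes a scalar prediction $y_i$. Our lower bounds apply to vector-valued models after fixing an input direction and an output coordinate.

A *broadcast rule* of width $k$ stores $h_i\in\mathbb R^k$ at node $i$ and sets
$$h_i(t+1)=f\big(x_i,h_i(t),\{(h_j(\tau^i_j(t)),x_j)\}_{j\in\mathcal N(i)}\big),\qquad y_i=o(h_i).$$
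An *edge rule* stores $h_{ij}\in\mathbb R^k$ at node $i$ for each neighbor $j$, and sends it to $j$. Writing $\xi_{ij}=(h_{ij}(t),h_{ji}(\tau^i_j(t)),x_j)$, it sets
$$h_{ij}(t+1)=f\big(x_i,\xi_{ij},\{\xi_{il}\}_{l\in\mathcal N(i)\setminus\{j\}}\big),\qquad y_i=o\big(\{h_{ij}\}_{j\in\mathcal N(i)}\big).$$
Braces denote multisets. The maps $f$ and $o$ are shared by all nodes and graphs, and may depend on $d$.

An edge rule can hold a node-level variable by copying it to every link and reading the average of the copies. Edge rules therefore include broadcast rules and the embedding-and-gradient packets of Solodova et al. We make the following part of the definition of a rule.

**Assumption 2.2 (Regular equilibrium).**

(a) At some constant feature $\bar x$, the map $f$ fixes a constant state $\bar h$.

(b) The maps $f$ and $o$ are continuously differentiable near this point.

(c) On every graph $G$, the Jacobian $M_G$ of the synchronous update at this point does not have eigenvalue $1$.

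Part (a) is automatic when equilibria are unique, by the symmetry of the complete graph $K_{d+1}$. Part (b) allows ReLU networks whose equilibrium is not at a kink.

By the implicit function theorem, the equilibrium moves differentiably with the features. Its *response* is $R_G=\partial y/\partial x$ at $\bar x$. A *filter* is a real rational function with no pole in $[-1,1]$. We use three further terms.

- A rule **computes** the filter $g$ if $R_G=g(P)$ on every graph. For a linear rule, this says that $y=g(P)x$.
- Its **rate** $\rho$ is the supremum over $G$ of the spectral radius of $M_G$. This is the worst-case asymptotic convergence factor *without delays*.
- It **tolerates** $B$ if its equilibrium is Lyapunov stable on every graph under every $B$-schedule. That is, trajectories that start sufficiently close remain close.

Tolerance asks for neither convergence nor uniformity over schedules. The rules we construct have the stronger property of converging from every initial state, for every input.

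## 3 Delay-tolerant vs. Delay-sensitive Filters

Define the *forbidden region* of each type of rule by
$$\mathcal F=\{a+\mathrm ib:\ a^2+b^2/\sigma^2<1\},\qquad \sigma=\begin{cases}1&\text{for broadcast rules},\\ (d-2)/d&\text{for edge rules}.\end{cases}$$
For edge rules with $d=2$, set $\mathcal F=\emptyset$. Statements involving $\mathcal F$ apply to each type of rule separately.

**Proposition 3.1 (Characterization).** *A filter $g$ is computed by some rule that tolerates every $B$ if and only if $g$ has no pole in $\mathcal F$. In that case the rule can be chosen linear, with $\rho<1$, and exponentially convergent under every $B$-schedule for every $B$.*

See Appendix C.1 for necessity and Appendix D.1 for sufficiency.

The ellipse comes from the infinite $d$-regular tree. For $\lambda$ inside it, the averaging operator of the tree has an eigenfunction with eigenvalue $\lambda$ that vanishes at infinity (Figà-Talamanca and Picardello, 1983). A finite undirected graph has only real eigenvalues, so synchronous inference never meets the non-real ones.

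Delays make them accessible. A node can play different vertices of the tree at different times, and the schedule can deliver whichever past message fits its current role. The difficulty is that a node remembers its earlier roles, and we have no bound on its memory. We handle this by changing roles at random times, so that earlier roles cancel exactly in expectation.

## 4 The Price of Asynchronous Inference

A filter with a pole in $\mathcal F$ can still be computed if $B$ is known, or approximated if it is not.

### 4.1 Speed under a Known Staleness Bound

**Proposition 4.1.** *Let $g$ have a pole in $\mathcal F$. There is a constant $C=C(g,d)$ such that every rule that computes $g$ and tolerates $B\ge2$ satisfies*
$$1-\rho\le\frac CB\quad\text{(broadcast rules)},\qquad 1-\rho\le\frac{C\log B}{B}\quad\text{(edge rules)}.$$
*Conversely, some linear broadcast rule computes $g$, tolerates $B$, and has $1-\rho\ge1/(CB)$.*

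See Appendices C.2 and D.2. The constant does not depend on the width or the weights, both of which may grow arbitrarily with $B$. Since $\rho$ is the synchronous rate, the slowdown is paid even in runs where no message is late.

### 4.2 Width under an Unknown Staleness Bound

**Proposition 4.2.** *Let $g$ have a pole in $\mathcal F$. The least width of a rule that tolerates every $B$ and satisfies $\sup_G\|R_G-g(P)\|_2\le\varepsilon$ is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

See Appendix C.3. The upper bound is attained by a finite-depth polynomial filter that stores all of its layers. Recurrence therefore saves at most a constant factor in width.

## 5 Implicitly-defined GNNs

### 5.1 Energy GNNs

An energy GNN applies a readout to the minimizer of
$$E=\sum_i\Big[u(m_i,h_i,x_i)+\tfrac\beta2\|h_i\|^2\Big],\qquad m_i=\sum_{j\in\mathcal N(i)}m(h_i,h_j,x_i,x_j),$$
where $\beta>0$ and each term $u(m_i,h_i,x_i)$ is convex in the embeddings. Suppose $u$ and $m$ are $C^2$ and the readout is $C^1$.

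Fix a constant feature. Let $\kappa$ be the ratio of the supremum to the infimum of the Hessian eigenvalues at the minimizer, both taken over all graphs. Put $\kappa^*=1+\sigma^{-2}$:

| Rule | Broadcast | Edge, $d=2$ | Edge, $d=3$ | Edge, $d=4$ | Edge, $d\to\infty$ |
|---|---|---|---|---|---|
| $\kappa^*$ | $2$ | $\infty$ | $10$ | $5$ | $2$ |

**Proposition 5.1.** *The response of an energy GNN is a filter $g$.*

*(a) If $\kappa\le\kappa^*$, or if $u$ is affine in $m_i$, then a rule that tolerates every $B$ computes $g$.*

*(b) For every $\kappa>\kappa^*$, there is a quadratic energy GNN with scalar embeddings and condition number $\kappa$ whose filter has a pole in $\mathcal F$.*

See Appendix E. If $E$ is quadratic in $(h,x)$ and the readout is affine, part (a) reproduces the predictions exactly, after adding a constant. For any energy GNN with a pole in $\mathcal F$, our lower bounds apply to every rule that reproduces its predictions near the constant feature.

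The example in (b) is ridge-regularized deblurring:
$$E=\tfrac\gamma2\|Ph-x\|^2+\tfrac12\|h\|^2,\qquad g(\lambda)=\frac{\gamma\lambda}{1+\gamma\lambda^2}. \tag{1}$$

The obstruction requires curvature in the aggregated message, which the Laplacian-smoothing objectives of earlier optimization-based GNNs lack. It also disappears for edge rules in degree two, the local geometry of the chain, counting and summation tasks of Solodova et al.

### 5.2 Fixed-point GNNs

Solodova et al. (Proposition 4.1) deduce asynchronous convergence from contractivity without naming the norm. This is valid for block maximum norms (Bertsekas, 1983). For general iterations it is known to fail in the Euclidean norm (Chazan and Miranker, 1969). Weight sharing restores it up to a sharp constant.

**Proposition 5.2.** *Suppose a broadcast update is $\mu$-Lipschitz in the Euclidean norm of the embeddings, on all graphs of maximum degree at most $d$ and for all features. If $\mu<1/\sqrt2$, it converges under every $B$-schedule.*

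*For each $\mu\in(1/\sqrt2,1)$, there is such an update whose filter on $d$-regular graphs is computed by no broadcast rule that tolerates every $B$.*

See Appendix E.

## 6 Related work

Chazan and Miranker (1969) characterize the linear iterations that converge under arbitrary asynchrony, and Bertsekas and Tsitsiklis (1989) develop the nonlinear theory. Delay-independent methods for structured objectives include those of Wu et al. (2023) and Pond et al. (2024). These results analyze particular iterations. Proposition 3.1 fixes the input-output map and ranges over all rules that realize it.

Arjevani et al. (2020) prove that delayed gradients slow first-order methods in proportion to the delay, and Gürbüzbalaban et al. (2026) match this bound up to logarithms with a momentum method. Those lower bounds concern runs in which the delay occurs, whereas Proposition 4.1 concerns runs in which it does not. Closer in spirit, Middleton and Miller (2007) bound the delay margin that any linear time-invariant controller can achieve for an unstable plant. Our setting has no plant: the designer chooses all the dynamics, and only the equilibrium map is prescribed.

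Isufi et al. (2017) compute rational graph filters with first-order recursions, which converge synchronously when the poles lie outside a disc. Teke and Vaidyanathan (2020) study rational filters under random node updates. Our broadcast construction damps the recursion of Isufi et al., and its analysis adapts that of Tseng et al. (1990) for nonexpansive maps. Our edge construction uses the identity behind the Ihara–Bass formula (Bass, 1992). To our knowledge, the necessity of the disc for all broadcast rules, the role of the ellipse, and the rate and width lower bounds are new.

Ruozzi and Tatikonda (2013) explain failures of min-sum message passing through graph covers, which is related to our use of the tree. Our conditional means are a standard device for Markov jump systems (Costa et al., 2005). Appendix C.2 uses a variant of the subharmonicity of the spectral radius (Vesentini, 1968; Ransford, 1995).

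## 7 Conclusion

Whether an implicitly-defined GNN needs a staleness bound can be a property of the function it computes. For linear responses on regular graphs, the answer depends exactly on whether a pole lies in a disc or an ellipse. The poles of an energy GNN are roots of a small matrix polynomial (Appendix E), so the condition could be checked or encouraged during training.

The results have limits. For nonlinear predictions the pole condition is only shown to be necessary, and failure means escape from a neighborhood of the equilibrium, which need not be permanent. Synchronizers (Awerbuch, 1985) avoid our bounds, because their counters and discrete tests fall outside Assumption 2.2. For edge rules, a factor $\log B$ separates the two sides of Proposition 4.1. Our schedules against edge rules also reorder messages, as Assumption 2.1 permits. Those against broadcast rules preserve order, and we do not know whether order-preserving schedules suffice for edge rules.

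## References

- Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. *ALT*, 2020.
- B. Awerbuch. Complexity of network synchronization. *J. ACM*, 1985.
- H. Bass. The Ihara–Selberg zeta function of a tree lattice. *Internat. J. Math.*, 1992.
- M. Berger, Y. Wang. Bounded semigroups of matrices. *Linear Algebra Appl.*, 1992.
- D. Bertsekas. Distributed asynchronous computation of fixed points. *Math. Programming*, 1983.
- D. Bertsekas, J. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.
- D. Chazan, W. Miranker. Chaotic relaxation. *Linear Algebra Appl.*, 1969.
- O. Costa, M. Fragoso, R. Marques. *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.
- A. Figà-Talamanca, M. Picardello. *Harmonic Analysis on Free Groups*. Dekker, 1983.
- M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, W. U. Bajwa. DREAM: Delay-resistant acceleration with momentum. arXiv:2610.37444, 2026.
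- E. Isufi, A. Loukas, A. Simonetto, G. Leus. Autoregressive moving average graph filtering. *IEEE Trans. Signal Process.*, 2017.
- R. Middleton, D. Miller. On the achievable delay margin using LTI control for unstable plants. *IEEE Trans. Automat. Control*, 2007.
- E. Pond, A. Sebok, Z. Bell, M. Hale. A totally asynchronous Nesterov's accelerated gradient method for convex optimization. arXiv:2406.10124, 2024.
- T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.
- N. Ruozzi, S. Tatikonda. Message-passing algorithms for quadratic minimization. *JMLR*, 2013.
- O. Solodova, N. Richardson, D. Oktay, R. P. Adams. Graph neural networks gone hogwild. *ICLR*, 2025. arXiv:2407.00494.
- O. Teke, P. P. Vaidyanathan. IIR filtering on graphs with random node-asynchronous updates. *IEEE Trans. Signal Process.*, 2020.
- P. Tseng, D. Bertsekas, J. Tsitsiklis. Partially asynchronous, parallel algorithms for network flow and other problems. *SIAM J. Control Optim.*, 1990.
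- E. Vesentini. On the subharmonicity of the spectral radius. *Boll. Un. Mat. Ital.*, 1968.
- X. Wu, C. Liu, S. Magnússon, M. Johansson. Delay-agnostic asynchronous distributed optimization. arXiv:2303.18034, 2023.

## A Linearization

The eigenvalues of $P$, over all $d$-regular graphs, are dense in $[-1,1]$. To see this, take Cartesian products of $\lfloor d/2\rfloor$ long cycles, with an extra factor $K_2$ if $d$ is odd.

**Lemma A.1.** *Each rule of width $k$ has a matrix $M(\lambda)$ of size at most $2k$, affine in $\lambda$, such that $\chi(z,\lambda)=\det(zI-M(\lambda))$ has the following properties.*

*(a) $\chi(z,\lambda)\ne0$ for $|z|>\rho$ and $\lambda\in[-1,1]$. Also $\chi(1,\cdot)\not\equiv0$.*

*(b) There is a rational function $\tilde g$, with denominator $\chi(1,\cdot)$ and numerator of degree at most $2k+1$, such that $R_G\phi=\tilde g(\lambda)\phi$ whenever $P\phi=\lambda\phi$ and $\lambda\ne\pm1$.*

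*In particular, if the rule computes $g$, then $g=\tilde g$ and every pole of $g$ in $\mathbb C$ is a zero of $\chi(1,\cdot)$.*

*Proof.* Write $u$ for the deviation from $\bar h$. By symmetry, a broadcast rule linearizes to $u_i\leftarrow Wu_i+V\operatorname{avg}_ju_j$. Set $M(\lambda)=W+\lambda V$. Then $M_G$ acts as $M(\lambda)$ on vectors of the form $u_i=\phi_ia$.

An edge rule linearizes to
$$u_{ij}\leftarrow W_0u_{ij}+W_1\operatorname{avg}_lu_{il}+V_0u_{ji}+V_1\operatorname{avg}_lu_{li}.$$
Suppose complex numbers $r_0,(r_j)_{j\in\mathcal N(i)}$ satisfy $\operatorname{avg}_jr_j=\lambda r_0$. If node $i$ holds $u_{ij}=r_0a+r_jb$ and reads $u_{ji}=r_ja+r_0b$, its new states are $r_0a'+r_jb'$, where
$$\binom{a'}{b'}=M(\lambda)\binom ab,\qquad M(\lambda)=\begin{pmatrix}W_0+W_1+\lambda V_1&\lambda W_1+V_0+V_1\\V_0&W_0\end{pmatrix}. \tag{2}$$
Hence $M_G$ acts as $M(\lambda)$ on vectors $u_{ij}=\phi_ia+\phi_jb$. This parametrization is injective for $\lambda\ne\pm1$, because the arrays $(\phi_i)_{ij}$ and $(\phi_j)_{ij}$ have normalized inner product $\lambda$.

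In both cases the spectrum of $M(\lambda)$ lies in that of $M_G$. Part (a) follows from density, continuity of the spectral radius, and Assumption 2.2(c).

A feature perturbation $\phi$ enters the same invariant subspace through a vector $v(\lambda)$ that is affine in $\lambda$. The readout acts on that subspace through an affine row vector $c(\lambda)$. Thus $\tilde g=c(I-M)^{-1}v$, and Cramer's rule gives (b). ∎

## B Proof of Instability under Partial Asynchrony

In this appendix every node updates at every step. A *pattern* assigns a delay in $\{0,\dots,B-1\}$ to each directed edge. It acts on linearized histories $(u(t),\dots,u(t-B+1))$ by a real matrix. Reads from negative times are replaced by reads from time $0$, which amounts to starting from a constant history.

We use the theorem of Berger and Wang (1992) in the following form: if the largest norm of a length-$t$ product from a finite set of matrices grows exponentially in $t$, then some finite product has spectral radius greater than $1$.

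**Lemma B.1.** *Suppose a random sequence of patterns and a bounded random complex initial history give $\mathbb E\|u(t)\|\ge cz^t$ in the linearized system, with $c>0$ and $z>1$. Then the equilibrium is unstable under a deterministic $B$-schedule built from the same set of patterns.*

*Proof.* By Berger–Wang, some product $\Pi$ of pattern matrices has spectral radius above $1$. Split the history space into $\Pi$-invariant subspaces $X_+\oplus X_-$, where $X_+$ corresponds to the eigenvalues of modulus above $1$.

We first show that $X_+$ can be excited from a constant history. Fix one pattern matrix $L$, and let $Y$ be the span of all vectors $L^n(v,\dots,v)$ with $n\ge0$. It contains
$$(L-I)(v,\dots,v)=((M_G-I)v,0,\dots,0).$$
By Assumption 2.2(c), it thus contains every history supported in the first slot. The matrix $L$ shifts slots, apart from its contribution to the first. By induction, $Y$ is the whole space. So some $L^n(v,\dots,v)$ has a nonzero component in $X_+$. Use $L$ for $n$ steps and then repeat $\Pi$.

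Choose norms and constants $a>b\ge1$ with $\|\Pi w\|\ge a\|w\|$ on $X_+$ and $\|\Pi w\|\le b\|w\|$ on $X_-$. The nonlinear map over one period is $\Pi w+o(\|w\|)$. In a small fixed ball, it therefore preserves the cone $\|w_-\|\le\|w_+\|$ and multiplies $\|w_+\|$ there by at least $(a+b)/2>1$.

The linear trajectory from $v$ enters the interior of this cone after finitely many periods. So does the nonlinear trajectory from $\bar h+\varepsilon v$, for all small $\varepsilon>0$. It must then leave the ball. ∎

**Lemma B.2.** *Let $D\subset\mathcal F$ be compact. There are $C$ and $\theta_0\in(0,1]$, depending only on $D$ and $d$, such that every rule that tolerates $B\ge4$ satisfies*
$$\chi(1+\omega\theta,\lambda)\ne0\qquad\text{for }\lambda\in D,\quad\varepsilon_B\le\theta\le\theta_0.$$
*Here $(\omega,\varepsilon_B)=(\mathrm i,\,8/B)$ for broadcast rules and $(\omega,\varepsilon_B)=(1,\,C\log B/B)$ for edge rules.*

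In each case we assume that such a zero exists and verify the hypothesis of Lemma B.1.

### B.1 Broadcast rules

Let $z=1+\mathrm i\theta$ and $n=\lceil\pi/\arctan\theta\rceil$. Then $n\le4/\theta+1\le B-1$. The points
$$\psi=z^{-s}(1-p+p/z),\qquad s\in\{0,\dots,n-1\},\quad p\in[0,1],$$
form a continuous path whose argument changes by at least $\pi$. Along the path, $|\psi|\ge(1+\theta^2)^{-n/2}$, since $(1-p)z+p$ has real part $1$. This lower bound exceeds $\max_D|\lambda|$ if $\theta_0$ is small. We can therefore choose $s,p$ with $\mu=\lambda/\psi\in(-1,1)$.

The function $\zeta\mapsto\chi\big(\zeta,\mu\zeta^{-s}(1-p+p/\zeta)\big)$ vanishes at $z$, and it is not identically zero because it grows like $\zeta^k$. By Hurwitz's theorem, it keeps a zero with $|\zeta|>1$ when $\mu$ is replaced by a nearby eigenvalue of some graph. Let $\phi$ be the corresponding eigenvector, and let $a$ be a null vector of the matrix whose determinant vanishes.

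At each step, independently, give all edges delay $s+1$ with probability $p$, and delay $s$ otherwise. Start from $u_i(t)=\zeta^t\phi_ia$ for $-B<t\le0$. Induction gives $\mathbb Eu_i(t)=\zeta^t\phi_ia$ for all $t\geq0$. ∎

### B.2 Edge rules

Here $d\ge3$ and $\theta_0=1$. The construction works on any graph. Number the links at each node $1,\dots,d$.

**Roles.** Define $\varphi_0=1$, $\varphi_{-1}=\varphi_1=\lambda$, and
$$\varphi_{n-1}+(d-1)\varphi_{n+1}=d\lambda\varphi_n\qquad(n\ge0).$$
The characteristic roots solve $J(\zeta)=\lambda$, where
$$J(\zeta)=\frac{(d-1)\zeta+\zeta^{-1}}d. \tag{3}$$
The map $J$ sends $\{|\zeta|\ge1\}$ onto the complement of $\mathcal F$. Both roots therefore have modulus below $1$, and $\varphi_n\to0$ uniformly for $\lambda\in D$.

For $N\ge1$, let $K\subset\mathbb C^2$ be the convex hull of the points
$$\epsilon(\varphi_n,\varphi_{n\pm1}),\qquad\epsilon\in\{\pm1,\pm\mathrm i\},\quad0\le n\le N.$$
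Then $K=-K$. The vectors $(1,\lambda)$ and $(\lambda,1)$ are independent, so $K$ contains a ball about $0$ whose radius depends only on $D$. Choose $N=N(D,d)$ so that $(\varphi_{N+1},\varphi_N)$ lies in this ball. Swapping the coordinates of a generator now gives either another generator or a point of the ball. Thus **$K$ is invariant under swapping coordinates**.

A *role* $r$ is a triple $(\epsilon,n,l)$, with $\epsilon,n$ as above and $1\le l\le d$. It carries the numbers
$$r_0=\epsilon\varphi_n,\qquad r_l=\epsilon\varphi_{n-1},\qquad r_p=\epsilon\varphi_{n+1}\quad(1\le p\le d,\ p\ne l).$$
There are $m=4(N+1)d$ roles. Each satisfies $\frac1d\sum_{p=1}^dr_p=\lambda r_0$. Each coordinate has mean zero over all roles. For every link number $q$, the pairs $(r_0,r_q)$ range over the generators of $K$.

**Parameters.** Suppose $\theta\ge2m\log(4B)/B$, and put $\delta_0=\theta/(1+\theta)\ge\theta/2$. Then $e^{-\delta_0B/m}\le1/(4B)<\delta_0/4$. Choose $\delta$ slightly below $\delta_0$, so that
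$$z=(1-\delta)(1+\theta)>1,\qquad \eta=e^{-\delta B/m}+\frac{(z-1)m}{\delta}\le\frac\delta2.$$

Let $(X_t)_{t\in\mathbb Z}$ be the stationary Markov chain that keeps its role with probability $1-\delta$ and otherwise draws a uniform role. It is reversible, and all nodes share it.

**Delays.** Condition on $X_{t+1}=r$. To *request* a role $r'$ is to use the smallest delay $S\in\{0,\dots,B-1\}$ with $X_{t-S}=r'$. If there is none, the request fails and we set $S=B-1$.

Each backward step hits $r'$ with probability at least $\delta/m$. So the failure probability is at most $e^{-\delta B/m}$, and the untruncated delay has mean at most $m/\delta$. Since $z^{-s}\ge1-(z-1)s$, separating success from failure gives
$$w_{r'}:=\mathbb E\Big[z^{-S}\big((X_{t-S})_0,(X_{t-S})_q\big)\,\Big|\,X_{t+1}=r\Big]\in c_{r'}\,(r'_0,r'_q)+\eta K$$
for some $c_{r'}\in[1-\eta,1]$.

Let $\ell$ be a real linear functional, and choose $r'$ so that $(r'_0,r'_q)$ maximizes $\ell$ on $K$. Then $\ell(w_{r'})\ge(1-2\eta)\max_K\ell$. By separation, the convex hull of the $w_{r'}$ contains $(1-2\eta)K\supseteq(1-\delta)K$.

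By swap invariance, $(r_p,r_0)\in K$. Hence for each $r,p,q$ there is a random request for which
$$\mathbb E\Big[z^{-S}\big((X_{t-S})_0,(X_{t-S})_q\big)\,\Big|\,X_{t+1}=r\Big]=(1-\delta)(r_p,r_0). \tag{4}$$
When node $i$ reads from $j$ at time $t$, use this request with fresh randomness. Here $p$ and $q$ are the numbers of the link at $i$ and at $j$.

**Growth.** Let $(a,b)\ne0$ be an eigenvector of $M(\lambda)$ with eigenvalue $1+\theta$. Start from $u_{ij}(t)=z^t((X_t)_0a+(X_t)_pb)$ for $-B<t\le0$. We claim that at all later times too,
$$\mathbb E[u_{ij}(t)\mid X_t=r]=z^t(r_0a+r_pb). \tag{5}$$

Assume (5) up to time $t$. Given $X_s$, the state $u(s)$ is independent of later roles and of request randomness drawn at times $s$ or later. Since the roles have mean zero,
$$\mathbb E[u_{ij}(t)\mid X_{t+1}=r]=(1-\delta)z^t(r_0a+r_pb).$$
The event $\{S=s\}$ depends only on $X_{t-s},\dots,X_{t+1}$ and fresh randomness. We may therefore replace $u_{ji}(t-s)$ on this event by its conditional mean (5). Summing over $s$ and using (4),
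$$\mathbb E[u_{ji}(t-S)\mid X_{t+1}=r]=(1-\delta)z^t(r_pa+r_0b).$$
These are the inputs of (2), scaled by $(1-\delta)z^t$. The conditional mean of the new state is thus $(1-\delta)(1+\theta)z^t(r_0a+r_pb)$, which proves (5) at time $t+1$.

The pairs $(r_0,r_p)$ span $\mathbb C^2$, so the right side of (5) is nonzero for some role. Hence $\mathbb E\|u(t)\|\ge cz^t$ for some $c>0$. ∎

## C Proof of the Lower Bounds

### C.1 Necessity in Proposition 3.1

Suppose a rule tolerates every $B$ and $\chi(1,\lambda_0)=0$ for some $\lambda_0\in\mathcal F$. Let $D\subset\mathcal F$ be a compact neighborhood of $\lambda_0$. Since $\chi(1,\cdot)\not\equiv0$, Hurwitz's theorem gives a zero of $\chi(1+\omega\theta,\cdot)$ in $D$ for every small $\theta>0$. This contradicts Lemma B.2 for large $B$.

So $\chi(1,\cdot)$ has no zero in $\mathcal F$, and $\tilde g$ has no pole there. ∎

### C.2 The rate bound in Proposition 4.1

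Assume $\rho<1$, since otherwise there is nothing to prove. Let $\lambda_0\in\mathcal F$ be a pole of $g$. Choose a closed filled ellipse $D\subset\mathcal F$ that has foci $\pm c$, with $0<c<1$, and contains $\lambda_0$ in its interior. For edge rules, shrink $\mathcal F$ confocally. For broadcast rules, take a nearly circular ellipse.

Let $\Gamma(\lambda)=\log\big|\lambda/c+\sqrt{\lambda^2/c^2-1}\big|$, with the branch that makes $\Gamma\ge0$. This function is continuous, harmonic off $[-c,c]$, and equal to a constant $\Gamma_D>0$ on $\partial D$. Put
$$v=\max(0,\,1-\Gamma/\Gamma_D).$$
Then $0\le v\le1$, the function $v$ is subharmonic off $[-c,c]$, it vanishes outside $D$, and $v(\lambda_0)>0$.

Fix $R<\min(1-\rho,\theta_0)$. For $|z-1|\le R$, define
$$U(z)=\max\{v(\lambda):\chi(z,\lambda)=0\},$$
where an empty maximum is $0$. By Lemma A.1(a), none of these roots lies in $[-1,1]$. In particular $\chi(z,\cdot)\not\equiv0$, so $U$ is continuous by Hurwitz's theorem.

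Outside a finite set of $z$, the distinct roots are locally holomorphic in $z$. There $U$ is a finite maximum of subharmonic functions. Isolated points are removable for continuous subharmonic functions, so $U$ is subharmonic throughout the open disc.

We have $U\le1$ and $U(1)\ge v(\lambda_0)$. By Lemma B.2, $U(1+\omega\theta)=0$ for $\varepsilon_B\le\theta\le R$.

Suppose $R>2\varepsilon_B$, and use the coordinate
$$w=\frac{1+\omega\varepsilon_B-z}{\omega(R-\varepsilon_B)}.$$
The disc $|w|\le1$ lies within $|z-1|\le R$, and $U=0$ on its radius $[-1,0]$. On the disc slit along that radius, $\frac4\pi\operatorname{Re}\arctan\sqrt w$ is nonnegative and harmonic, with boundary values $0$ on the slit and $1$ on the circle. The maximum principle gives
$$v(\lambda_0)\le U(1)\le\frac4\pi\sqrt{\frac{\varepsilon_B}{R-\varepsilon_B}}.$$
Therefore
$$R\le\Big(1+\frac{16}{\pi^2v(\lambda_0)^2}\Big)\varepsilon_B,$$
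which also holds if $R\le2\varepsilon_B$. Let $R$ increase to $\min(1-\rho,\theta_0)\ge\theta_0(1-\rho)$. This proves the bound for $B\ge4$, with a constant depending only on $g$ and $d$. Enlarging the constant covers $B=2,3$. ∎

### C.3 Proof of Proposition 4.2

Consider a rule of width $k$ as in the statement. By Lemma A.1 and density, $|g-\tilde g|\le\varepsilon$ on $[-1,1]$. The function $\tilde g$ has at most $2k+1$ poles on the Riemann sphere, counted with multiplicity. By Appendix C.1, none lies in $\mathcal F$.

Map the complement of $[-1,1]$ in the sphere conformally onto the unit disc, sending a pole $\lambda_0\in\mathcal F$ of $g$ to $0$. Then $g-\tilde g$ becomes a meromorphic function $F$ with boundary modulus at most $\varepsilon$. Near $0$ we have $F(w)\sim Aw^{-\nu}$, where $A\ne0$ and $\nu\ge1$ depend only on $g$.

The other poles $w_j$ of $F$ number at most $2k+1+\deg g$. They satisfy $|w_j|\ge r$ for some $r=r(g,d)\in(0,1)$. Applying the maximum principle at $0$ to
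$$w^\nu F(w)\prod_j\frac{w-w_j}{1-\bar w_jw}$$
gives $\varepsilon\ge|A|\,r^{2k+1+\deg g}$. This is the lower bound on $k$.

For the upper bound, $g$ is analytic near $[-1,1]$, so its Chebyshev truncation of degree $O(\log(1/\varepsilon))$ has error at most $\varepsilon$. Appendix D.1 computes this polynomial with width proportional to its degree. ∎

## D Proof of Convergence under Partial Asynchrony

### D.1 Sufficiency in Proposition 3.1

**Lemma D.1.** *Let $Q$ be doubly stochastic, let $s\in\mathbb C$ satisfy $|s|\le1$, and suppose $I-sQ$ is invertible. Then the iteration*
$$m_e\leftarrow\tfrac12m_e+\tfrac s2\sum_fQ_{ef}m_f,$$
*with the first term current and the others stale, converges exponentially to zero, uniformly over $B$-schedules for each fixed $B$.*

*Proof.* Let $N(t)$ be the largest modulus of any coordinate during the last $B$ times. It is nonincreasing. It suffices to find $T$ and $c<1$ such that $N(t+T)\le cN(t)$ for all solutions. If none exist, normalization and a diagonal argument give a solution on all of $\mathbb Z$ with $N\equiv1$.

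A convex combination of points in the closed unit disc has modulus $1$ only if all points of positive weight coincide. So a coordinate $e$ that has modulus $1$ at some time equals a constant $v_e$ at that time and all earlier times. Let $\mathcal S\ne\emptyset$ be the set of such coordinates.

Considering an earlier update of $e\in\mathcal S$ shows that $Q_{ef}>0$ implies $f\in\mathcal S$ and $sv_f=v_e$. Since $Q$ is doubly stochastic, rows outside $\mathcal S$ then put no mass on $\mathcal S$. Extending $v$ by zero gives $v=sQv$, a contradiction. ∎

Factor $g$ into a constant, linear factors, and factors $(\lambda_*-\lambda)^{-1}$ with $\lambda_*\notin\mathcal F\cup[-1,1]$. We build a stage for each factor and run the stages concurrently, each reading the output $y$ of its predecessor. The first stage reads $x$. Complex registers are stored as pairs of reals, and the readout takes a real part.

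A linear factor $\lambda-c$ uses the feedforward update $y'_i\leftarrow\operatorname{avg}_jy_j-cy_i$.

For a pole under a broadcast rule, put $s=1/\lambda_*$ and use
$$m_i\leftarrow\tfrac12m_i+\tfrac12\big(y_i+s\operatorname{avg}_jm_j\big).$$
Lemma D.1 applies with $Q=P$. At equilibrium, $sm=(\lambda_*I-P)^{-1}y$.

For a pole under an edge rule, use (3) to write $\lambda_*=J(1/s)$ with $0<|s|\le1$. Put $b=s/(d-1)$. Then $b^2\ne1$, since $\lambda_*\ne\pm1$. Use
$$m_{ij}\leftarrow\tfrac12m_{ij}+\tfrac12\Big(y_i+b\sum_{l\in\mathcal N(i)\setminus\{j\}}m_{li}\Big).$$
Here $Q$ is the transition matrix of the non-backtracking walk, which is doubly stochastic.

At an equilibrium, $m_{ij}+bm_{ji}=y_i+b\sum_{l\in\mathcal N(i)}m_{li}$ does not depend on $j$. Call it $(1-b^2)a_i$. Solving for the messages gives $m_{ij}=a_i-ba_j$, and substitution yields
$$y=\big((1+(d-1)b^2)I-bdP\big)a=bd\,(\lambda_*I-P)a.$$
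Taking $y=0$ shows that $I-sQ$ is invertible, so Lemma D.1 applies. One more feedforward stage recovers $bd\,a=(\lambda_*I-P)^{-1}y$ from $\operatorname{avg}_j(m_{ij}+bm_{ji})$.

Each stage is uniformly exponentially stable. By induction its input converges exponentially, and so does its output.

Finally, the synchronous Jacobian is block triangular. Its nonzero eigenvalues are among the numbers $(1+s\nu)/2$ and their conjugates, where $\nu$ is an eigenvalue of $Q$. The invertibility arguments above remain valid for all $s'$ in a neighborhood of $s$ that does not depend on $G$. So $s\nu$ lies in the closed unit disc and stays uniformly away from $1$. Hence $\rho<1$. ∎

### D.2 The converse in Proposition 4.1

This is a standard descent argument (Bertsekas and Tsitsiklis, 1989, Section 7.5). Write $g=g_1/g_2$ with real polynomials, where $g_2(\lambda)=\sum_{\ell=0}^nc_\ell\lambda^\ell$ is positive on $[-1,1]$. Let $L=\sum_\ell|c_\ell|$. Use registers $h=h^0,h^1,\dots,h^n$ with updates
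$$h_i^\ell\leftarrow\operatorname{avg}_jh_j^{\ell-1}\quad(\ell\ge1),\qquad h_i\leftarrow h_i-\alpha\Big(\sum_\ell c_\ell h_i^\ell-x_i\Big).$$
Feedforward stages then apply $g_1(P)$. By linearity, it suffices to prove convergence for $x=0$.

Put $\Delta_t=h(t+1)-h(t)$. For $t\ge2nB$, the value $h_i^\ell(t)$ is an average, over walks of length $\ell$ from $i$, of endpoint values of $h$ that are at most $2nB$ steps old. Since $P$ is nonnegative with norm $1$,
$$\Big\|\sum_\ell c_\ell h^\ell(t)-g_2(P)h(t)\Big\|\le L\sum_{a=1}^{2nB}\|\Delta_{t-a}\|. \tag{6}$$
The energy $E_t=\frac12\langle h(t),g_2(P)h(t)\rangle\ge0$ therefore satisfies
$$E_{t+1}-E_t\le-\Big(\frac1\alpha-\frac L2\Big)\|\Delta_t\|^2+L\|\Delta_t\|\sum_{a=1}^{2nB}\|\Delta_{t-a}\|.$$
If $\alpha\le1/((2n+1)LB)$, summing and using $2ab\le a^2+b^2$ gives $\sum_t\|\Delta_t\|^2<\infty$. By (6) and the bounded gaps between updates, $g_2(P)h(t)\to0$. All registers thus tend to zero. For a finite-dimensional linear system, convergence from every initial state implies Lyapunov stability.

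The nonzero synchronous eigenvalues are roots of
$$z^n(z-1)+\alpha\sum_\ell c_\ell\lambda^\ell z^{n-\ell},\qquad\lambda\in[-1,1].$$
As $\alpha\to0$, uniformly in $\lambda$, $n$ roots tend to $0$ and the last is $1-\alpha g_2(\lambda)+O(\alpha^2)$. Taking $\alpha=c/B$ with $c=c(g)$ small gives $1-\rho\ge1/(CB)$. ∎

## E Proofs for Implicitly-defined GNNs

**Proof of Proposition 5.1.** At constant features, the minimizer on $K_{d+1}$ is constant by symmetry. The same constant is stationary, and hence optimal, on every $d$-regular graph.

Each term of $E$ involves one neighborhood and is symmetric in the neighbors. The Hessian at the minimizer is therefore
$$I\otimes H_0+P\otimes H_1+P^2\otimes H_2,$$
with real symmetric $H_\ell$ and
$$H_2=d^2(\partial_{h_j}m)^\top(\nabla^2_{m_i}u)(\partial_{h_j}m).$$
Put $H(\lambda)=H_0+\lambda H_1+\lambda^2H_2$. By density, $H(\lambda)\succeq\beta I$ on $[-1,1]$, and $\kappa$ is the ratio of its extreme eigenvalues over that interval.

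The mixed derivative of $E$ in $h$ and $x$ is likewise polynomial in $P$. Implicit differentiation gives $g(\lambda)=c^\top H(\lambda)^{-1}w(\lambda)$ for a vector $c$ and a polynomial vector $w$. This is a filter.

(a) Suppose $\lambda_0=a+\mathrm ib\in\mathcal F$ is a pole. Choose a unit vector $v$ with $H(\lambda_0)v=0$. The polynomial $q(\lambda)=v^*H(\lambda)v$ has real coefficients, is positive on $[-1,1]$, and vanishes at $\lambda_0$.

Since $|a|<1$, we must have $b\ne0$, and $q$ is a positive multiple of $(\lambda-a)^2+b^2$. Thus $H_2\ne0$, so $u$ is not affine in $m_i$. Moreover,
$$\kappa\ge\frac{\max_{[-1,1]}q}{\min_{[-1,1]}q}\ge\frac{1+b^2}{b^2}>1+\sigma^{-2}.$$
Under either hypothesis of (a) there is therefore no pole in $\mathcal F$, and Proposition 3.1 applies.

(b) Take $m=h_j/d$, $u=\frac\gamma2(m_i-x_i)^2$, $\beta=1$ and the identity readout. This gives (1), with $\kappa=1+\gamma$. Its poles $\pm\mathrm i/\sqrt\gamma$ lie in $\mathcal F$ exactly when $\kappa>\kappa^*$. ∎

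**Proof of Proposition 5.2.** Consider two states on a graph and a node $i$ of degree $n\ge1$. Form $K_{n,n}$ with $n$ copies of $i$ on one side and its neighbors on the other, copying the features and both states. Each copy of $i$ performs the same update as $i$. Writing $\Delta$ for the difference between the two states, the Lipschitz bound on $K_{n,n}$ gives
$$n\|\Delta f_i\|^2\le\mu^2\Big(n\|\Delta h_i\|^2+\sum_{j\in\mathcal N(i)}\|\Delta h_j\|^2\Big)\le2n\mu^2\max_j\|\Delta h_j\|^2.$$
For an isolated node, use the one-node graph instead. The update is thus $\sqrt2\mu$-Lipschitz in the block maximum norm. If $\sqrt2\mu<1$, it has a unique fixed point, and the largest error over a window of $B$ steps shrinks by this factor every $2B$ steps.

For sharpness, let $a=\mu/\sqrt2$ and $h_i\in\mathbb C$. Use
$$h_i\leftarrow ah_i+\frac{\mathrm ia}d\sum_{j\in\mathcal N(i)}h_j+x_i,\qquad y_i=\operatorname{Re}h_i.$$
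On any graph of maximum degree at most $d$, its Lipschitz constant is at most $\max_{\lambda\in[-1,1]}|a+\mathrm ia\lambda|=\mu$. Its filter is
$$g(\lambda)=\frac{1-a}{(1-a)^2+a^2\lambda^2}.$$
The poles $\pm\mathrm i(1-a)/a$ lie in the open unit disc when $\mu>1/\sqrt2$, and Proposition 3.1 applies. ∎
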